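# On the Marginal Value of an Arbitrary Sub-channel Added to a $K$ user Parallel TIN Optimal Interference Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Jafar showed that if every sub-channel of a $K$ user parallel interference network is invertible and satisfies the condition of Geng et al. for the optimality of treating interference as noise (TIN), then each sub-channel contributes exactly its own sum generalized degrees of freedom (GDoF). We ask how much one further sub-channel, with unrestricted strengths, can add to a network of TIN optimal sub-channels. We find the largest possible increase in weighted sum-capacity for the ADT deterministic model, and in weighted sum-GDoF for the real Gaussian model with known constant coefficients. The answer holds for all $K$, all nonnegative weights, all strengths and all nonzero coefficients. It is a matching term plus the value of an explicit concave program over signal levels, which is a finite linear program for rational strengths. Unlike the GDoF of the sub-channel by itself, it is continuous in the strengths and independent of the coefficients. It is attained whenever the network contains a *twin* of the new sub-channel, i.e., a TIN optimal sub-channel with identical cross links. In that case we obtain the entire capacity (GDoF) region of the enlarged network. For the symmetric sub-channel, the familiar W curve is replaced by the V curve $\max(\alpha,1-\alpha)$.

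## 1 Introduction

Power control with TIN achieves the GDoF region of an interference network in the broad regime identified by Geng et al. [1]. Most relevant to this work is the result of Sun and Jafar [2] that the sum-GDoF of such a network is governed by a maximum weight cyclic partition, and is additive over parallel TIN optimal sub-channels that satisfy an invertibility condition. They extended the additivity to weighted sums, under a similar condition, in [3].

These results require every sub-channel to be TIN optimal. Suppose that one is not. How much can that sub-channel add to the others?

There are two reasons to expect this question to be difficult. First, parallel interference networks are in general inseparable [4], [5], [6]. A receiver can use the interference heard on one sub-channel to cancel interference on another, as in ergodic alignment [7], so a sub-channel may add much more than its own capacity. Second, that capacity is itself delicate. For two users, the parallel deterministic network is covered by El Gamal and Costa [8]. For three or more users, even the degrees of freedom of a single Gaussian sub-channel are discontinuous in its coefficients [9], and the symmetric GDoF curve is discontinuous in the strengths [10].

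Nevertheless, the largest possible contribution, which we call the *marginal value* of the sub-channel, can be determined completely. To our knowledge it has not been studied before. One companion turns out to be best for all weights at once. It is obtained by copying the cross links of the sub-channel and choosing direct links strong enough for TIN to be optimal. The cyclic partitions of [2] also reappear, with the opposite sign: the weight that interference subtracts from a TIN optimal sub-channel is a lower bound on the marginal value of every sub-channel with those cross links.

The key step is an outer bound that separates a joint code into a valid code for the TIN optimal network and a remainder that depends only on how entropy is spread over the signal levels of the new sub-channel. Several tools are borrowed. Level-by-level accounting appears in [11], and is carried to Gaussian channels through the I-MMSE relation [12] in [13]. Conditioning that preserves the independence of the inputs is familiar from subadditivity arguments such as [14]. The achievable scheme combines repetition over paired sub-channels [4], [7], monomial alignment [15], [16], and the collision argument behind projection theorems [17], which were brought to interference channels in [18].

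## 2 System Model, Definitions, and Notation

### 2.1 Gaussian Interference Network Model

There are $K\ge2$ users. A sub-channel is described by
$$Y_i=\sum_{j=1}^K h_{ij}X_j+Z_i,\qquad h_{ij}=g_{ij}z^{-\alpha_{ij}},\qquad z=P^{-1/2}.$$
The strengths $\alpha_{ij}\ge0$ and the real coefficients $g_{ij}\neq0$ are constant, independent of $P$, and known to all nodes. The model of [2] has $g_{ij}=\pm1$. Noise is i.i.d. standard Gaussian.

A network is a finite collection of parallel sub-channels, and each transmitter has total average power 1. We write $\lfloor\cdot\rfloor$ for the componentwise integer part and set $\lambda=\frac12\log_2P$.

### 2.2 ADT Deterministic Interference Network Model

We write the deterministic model of Avestimehr, Diggavi and Tse, as used in [2], in the same notation. Now $z$ is an indeterminate, the $\alpha_{ij}$ are nonnegative integers, $h_{ij}=z^{-\alpha_{ij}}$, and $\lambda=1$. An input is a power series $X_j=\sum_{d\ge1}X_{j,(d)}z^d$ over $\mathbb F_2$. The output is $Y_i=\lfloor\sum_jh_{ij}X_j\rfloor$, where $\lfloor\cdot\rfloor$ deletes all positive powers of $z$.

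### 2.3 Twins and Marginal Value

For a network $\mathsf A$ and weights $\mu\in\mathbb R_+^K$, let $\mathcal C_\mu(\mathsf A)$ be the maximum of $\sum_i\mu_iR_i$ over the capacity region. Set $\mathcal D_\mu=\mathcal C_\mu$ in the deterministic model, and $\mathcal D_\mu=\limsup_{P\to\infty}\mathcal C_\mu/\lambda$ in the Gaussian model. The subscript $\Sigma$ stands for $\mu=(1,\dots,1)$.

The strongest interference caused and suffered by user $i$ are
$$\beta_i=\max_{k\ne i}\alpha_{ki},\qquad \delta_i=\max_{j\ne i}\alpha_{ij}.$$
A sub-channel is **TIN optimal** if $\alpha_{ii}\ge\beta_i+\delta_i$ for all $i$. A network, possibly empty, is TIN optimal if all its sub-channels are.

**Twin:** A twin of a sub-channel $\mathsf B$ is a TIN optimal sub-channel $\mathsf B^\sharp$ with the same $h_{ij}$ for all $i\neq j$. Its direct strengths are denoted $\alpha^\sharp_{ii}$. Every sub-channel has a twin.

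**Marginal Value:** Let $\mathsf A\times\mathsf B$ be the network obtained by adding $\mathsf B$ to $\mathsf A$. The marginal value of $\mathsf B$ is the supremum of $\mathcal D_\mu(\mathsf A\times\mathsf B)-\mathcal D_\mu(\mathsf A)$ over all TIN optimal networks $\mathsf A$.

### 2.4 Cyclic Partitions and Level Profiles

Define
$$w_\mu=\min\Big\{\sum_i\mu_i(a_i+b_i):\ a,b\in\mathbb R_+^K,\ \ a_j+b_i\ge\alpha_{ij}\ \ \forall i\ne j\Big\}.\tag{1}$$
The constraint matrix is totally unimodular, so there is an integer minimizer when the strengths are integers.

As in [2], give the edge from user $j$ to user $i\neq j$ the weight $\alpha_{ij}$, and give loops weight zero. A cyclic partition is a cover of the users by disjoint directed cycles. By duality for bipartite matching, $w_\Sigma$ equals the weight $w(\Pi^*)$ of a heaviest cyclic partition $\Pi^*$.

**Profile:** A profile $p$ is a $K$-tuple of measurable functions $p_j:\mathbb R\to[0,1]$ that vanish on $(-\infty,0]$. We interpret $p_j(d)$ as the occupied fraction of the level at depth $d$ below the top of Transmitter $j$'s signal. Under perfect alignment, interference at height $u>0$ above the noise floor of Receiver $i$ occupies the fraction
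$$\hat p_i(u)=\max_{j\ne i}p_j(\alpha_{ij}-u).$$
For two profiles $p,v$, define
$$\rho_i(p,v)=\min_{0\le t\le\alpha_{ii}}\left[\int_0^tp_i+\int_0^{\alpha_{ii}-t}(1-\hat v_i)\right]-\int_0^\infty\hat p_i-\int_0^{\beta_i}(1-v_i),\tag{2}$$
and let
$$\Lambda_\mu(\alpha)=\sup_{p,v}\sum_i\mu_i\rho_i(p,v),\qquad \Gamma_\mu(\alpha)=w_\mu+\Lambda_\mu(\alpha).\tag{3}$$

## 3 The Marginal Value of a Sub-channel

We start with an example that shows what a twin can do.

**Example 1.** Let $\mathsf B$ be the deterministic sub-channel with all strengths equal to 1. All receivers observe the same bit, so its sum-capacity is 1. Its twin with $\alpha_{ii}^\sharp=2$ has sum-capacity $K$.

Let Transmitter $i$ send $(x_i,y_i)$ on the twin and repeat $x_i$ on $\mathsf B$. With $s_i=\bigoplus_{j\neq i}x_j$, Receiver $i$ observes $x_i$, $y_i\oplus s_i$ and $x_i\oplus s_i$, and recovers both bits. The sum-rate is $2K$. Thus a sub-channel of capacity 1 has added $K$ bits.

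The main result identifies the best that can be done with any sub-channel.

**Theorem 1.** *In either model, let $\mathsf B$ be any single sub-channel, with strengths $\alpha$. Let $\mathsf A$ be any TIN optimal network, and let $\mu\in\mathbb R_+^K$. Then*
$$\mathcal D_\mu(\mathsf A\times\mathsf B)\le\mathcal D_\mu(\mathsf A)+\Gamma_\mu(\alpha).\tag{4}$$
*If $\mathsf A$ contains a twin of $\mathsf B$, then equality holds, and in the Gaussian model both limits superior are limits. In particular, the marginal value of $\mathsf B$ is $\Gamma_\mu(\alpha)$.*

The proof is deferred to Section 5.

*Remark: In the optimal scheme, a signal with profile $v$ is repeated on $\mathsf B^\sharp$ and $\mathsf B$, and a fresh signal with profile $p$ is sent only on $\mathsf B$. The minimum in (2) is the amount of fresh signal that Receiver $i$ can distinguish from the repeated interference. The other two terms charge for the fresh interference and for the levels of the twin that are left empty.*

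The next lemma shows that the answer is computable and stable.

**Lemma 1.** *$\Lambda_\mu$ and $\Gamma_\mu$ are continuous and positively homogeneous of degree one in $\alpha$. For integer $\alpha$, the supremum in (3) is attained by step profiles, constant on each interval $(d-1,d]$, $d\in\mathbb Z$. For these profiles the minimum in (2) is attained at an integer $t$. Hence (3) is a finite linear program for rational $\alpha$.*

When $\mathsf B$ is itself TIN optimal, its marginal value reduces to its own capacity. This recovers the separability results of [2], [3], and does not use invertibility.

**Corollary 1.** *For a TIN optimal network $\mathsf A$ with sub-channels indexed by $m$, separate TIN is optimal for every $\mu\in\mathbb R_+^K$, and*
$$\mathcal D_\mu(\mathsf A)=\sum_m\Big(\sum_i\mu_i\alpha_{ii}^{[m]}-w_\mu^{[m]}\Big).\tag{5}$$

*Remark: Since $\mu$ is arbitrary, Theorem 1 and (5) determine the entire capacity (GDoF) region of $\mathsf A\times\mathsf B$ whenever $\mathsf A$ is TIN optimal and contains a twin of $\mathsf B$. They also show that $\mathsf B$ is separable from every TIN optimal network if and only if it is separable from one of its twins.*

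## 4 Sum-Capacity (Sum-GDoF)

For equal weights, the marginal value can often be read from a heaviest cyclic partition $\Pi^*$. Let $\beta_i^*$ and $\delta_i^*$ be the weights of the edges of $\Pi^*$ that leave and enter user $i$.

**Theorem 2.** *For every sub-channel,*
$$w(\Pi^*)+\sum_i(\alpha_{ii}-\beta_i-\delta_i)^+\ \le\ \Gamma_\Sigma\ \le\ w(\Pi^*)+\sum_i(\alpha_{ii}-\beta^*_i-\delta^*_i)^+.$$

*Proof:* For the lower bound, take $p_j=1_{(\beta_j,\infty)}$ and $v_j=1_{(0,\infty)}$. The last two terms of (2) vanish, and the bracket equals
$$(t-\beta_i)^++(\alpha_{ii}-t-\delta_i)^+\ge(\alpha_{ii}-\beta_i-\delta_i)^+.$$

For the upper bound, let $j\to i\to k$ be consecutive users in $\Pi^*$, with $j=k=i$ for a loop. Choose $t=\min(\beta_i^*,\alpha_{ii})$. Then
$$\int_0^tp_i\le\int_0^\infty\hat p_k,\qquad \int_0^{\alpha_{ii}-t}(1-\hat v_i)\le\int_0^{\beta_j}(1-v_j)+(\alpha_{ii}-\beta_i^*-\delta_i^*)^+.$$
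Both $i\mapsto k$ and $i\mapsto j$ are permutations. On summing (2) over $i$, the integrals on the right therefore cancel. ∎

**Corollary 2.** *If $\beta_i^*=\beta_i$ and $\delta_i^*=\delta_i$ for all $i$, then*
$$\Gamma_\Sigma=\sum_i\max(\delta_i,\ \alpha_{ii}-\beta_i).\tag{6}$$
*This covers two user sub-channels, cyclic sub-channels, and the symmetric sub-channel with direct strengths $1$ and cross strengths $\alpha$. For the last of these, $\Gamma_\Sigma=K\max(\alpha,1-\alpha)$.*

For $K=2$, (6) is the genie-aided bound of Etkin, Tse and Wang [19]. That bound is tight for the sub-channel alone only in part of the parameter space, but it always equals the marginal value.

For the symmetric sub-channel with unit coefficients, the GDoF per user follow the W curve, except for a drop to $1/K$ at $\alpha=1$ [10]. They agree with $\max(\alpha,1-\alpha)$ exactly when $\alpha\le2/3$. So this sub-channel is sum-GDoF separable from every TIN optimal network if and only if $\alpha\le 2/3$, although it is TIN optimal only for $\alpha\le1/2$.

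In general, neither bound of Theorem 2 can replace the program (3).

**Example 2.** Let $K=3$, $\alpha_{11}=\alpha_{22}=1$, $\alpha_{31}=2$ and $\alpha_{32}\in\{1,2\}$, with all other strengths zero. In both cases Theorem 2 gives $2\le\Gamma_\Sigma\le3$.

If $\alpha_{32}=2$, the top levels of Transmitters 1 and 2 align at Receiver 3. The choice $p_1=p_2=1_{(0,1]}$, $p_3=0$, $v_j=1_{(0,\infty)}$ gives $\rho=(1,1,-1)$, so $\Gamma_\Sigma=3$.

If $\alpha_{32}=1$, these levels arrive at different heights. Then $\rho_1+\rho_2\le\int_0^1(p_1+p_2)\le\int_0^\infty\hat p_3\le-\rho_3$, so $\Gamma_\Sigma=2$.

## 5 Proofs

### 5.1 Proof of Lemma 1

Homogeneity follows by rescaling depths, and $w_\mu$ is clearly continuous.

For integer $\alpha$, replace $p$ and $v$ by their averages over unit intervals. A maximum of averages is at most the average of the maximum. Hence the integrals of $\hat p_i$ and $\hat v_i$ over unit intervals do not increase, and the expression in (2) does not decrease at any integer $t$. For step profiles it is linear in $t$ between integers, so its minimum is at an integer. Only depths up to $\max_{i,j}\alpha_{ij}$ matter. We are left with maximizing a concave piecewise linear function over a cube, which is a linear program.

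For continuity, let $\alpha,\alpha'$ lie in a bounded set, with $\|\alpha-\alpha'\|_\infty\le\eta\le1$, and put $\sigma=\sqrt\eta$. Replace $p_j$ by $p_j'(d)=\sigma^{-1}\int_{d-\sigma}^dp_j$, and likewise for $v_j$. This changes the integral over any interval by at most $\sigma$. Since $p_j'$ is $\sigma^{-1}$-Lipschitz,
$$\max_{j\ne i}p_j'(\alpha'_{ij}-u)\le\frac\eta\sigma+\frac1\sigma\int_u^{u+\sigma}\hat p_i,$$
and the same holds for $v$. Thus $\rho_i(p',v')$ computed for $\alpha'$ is at least $\rho_i(p,v)$ computed for $\alpha$, minus $O(\sqrt\eta)$. Exchanging $\alpha$ and $\alpha'$ completes the proof. ∎

### 5.2 Entropy over Signal Levels

Signals are now blocks of length $n$, and entropies and mutual informations are divided by $n\lambda$. The symbols $\doteq,\lesssim,\gtrsim$ denote exact relations in the deterministic model. In the Gaussian model they allow an error $O(1/\lambda)$, uniformly in $n$ and in the code. In the deterministic model, all depths and heights at which signals are truncated are integers.

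Write $X^{\langle t\rangle}=\lfloor z^{-t}X\rfloor$ for the part of $X$ above depth $t$.

For $u\geq0$, we say that $W$ *determines $X$ up to $u$ levels* if $X$ can be estimated from $W$ with mean squared error $O(P^u)$ per component. In the deterministic model we instead require the error to lie in $z^{1-u}\mathbb F_2[[z]]^n$. In either case
$$H(\lfloor X\rfloor\mid W)\lesssim u.\tag{7}$$
In the Gaussian model, this is the maximum entropy bound for an integer vector with given second moment. In particular, adding a vector of bounded power to a signal, or scaling it by a nonzero constant, changes any joint or conditional entropy of its integer part by $\doteq0$.

If $Z$ is standard Gaussian and independent of $(X,W)$, then
$$I(X;X+Z\mid W)\doteq H(\lfloor X\rfloor\mid W).\tag{8}$$
Indeed, the difference of the two sides is $I(X;X+Z\mid\lfloor X\rfloor,W)-H(\lfloor X\rfloor\mid X+Z,W)$. The first term is $\doteq0$ because the fractional part has bounded power, and the second by (7).

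Consequently, in both models, independent inputs give
$$I(\text{input }i;\text{output }i)\doteq H(\lfloor\text{noiseless output }i\rfloor)-H(\lfloor\text{interference at }i\rfloor),\tag{9}$$
where each quantity includes all sub-channels. From here on, the letter $Y$ denotes the integer part of a noiseless output.

**Lemma 2.** *To each signal $X$ (of finite power in the Gaussian model) and each discrete $W$ one can assign a function $\phi_{X|W}:\mathbb R\to[0,1]$ such that:*

*(a) $H(X^{\langle t\rangle}\mid W)\doteq\int_{-\infty}^t\phi_{X|W}$;*

*(b) $\phi_{\pm z^{-s}X|W}(t)=\phi_{X|W}(t+s)$;*

*(c) $\phi_{X+X'|W}\ge\phi_{X|W}$ if $X$ and $X'$ are independent given $W$.*

*The function is unchanged if a variable independent of $(X,W)$ is appended to $W$.*

*Proof:* In the deterministic model, for $t\in(d-1,d]$, let $\phi_{X|W}(t)$ be the normalized entropy of $X_{(d)}$ given $W$ and all $X_{(d')}$ with $d'<d$. Then (a) is the chain rule.

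In the Gaussian model, let
$$\phi_{X|W}(t)=\frac{P^t}{n}\,\mathbb E\big\|X-\mathbb E[X\mid \sqrt{P^t}X+Z,\,W]\big\|^2.$$
Using the rescaled observation as an estimator shows that this is at most 1. The I-MMSE relation [12] states that the derivative in $\gamma$ of $I(X;\sqrt\gamma X+Z)$, in unnormalized nats, is half the minimum mean squared error. Integrating it with $\gamma=P^t$, conditionally on $W$, and applying (8) gives (a).

In both models, (b) and the last claim follow from the definition, and (c) follows by also revealing $X'$. ∎

### 5.3 Proof of the Outer Bound (4)

In the Gaussian model we may assume that $\mathsf B$ has $g_{ij}=\pm1$. A link with $\alpha_{ij}=0$ carries bounded power, so by (9) its coefficient is immaterial. For the other links, absorb $|g_{ij}|$ into the exponent. This changes $\alpha$ by $O(1/\log P)$, and hence changes $\Gamma_\mu$ by $o(1)$ by Lemma 1.

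Fix a code for $\mathsf A\times\mathsf B$, and a minimizer $(a,b)$ of (1) for $\mathsf B$, integral in the deterministic model. On $\mathsf B$, denote the inputs and outputs by $X_j$ and $Y_i$, and put
$$S_i=\sum_{j\ne i}h_{ij}X_j,\qquad G_j=X_j^{\langle a_j\rangle}.$$
On $\mathsf A$, denote the collection of outputs by $Y_i^{\mathsf A}$, and put
$$U_j=\Big(\big\lfloor z^{-\beta_j^{[m]}}X_j^{[m]}\big\rfloor\Big)_m,\qquad T_i=\Big(\Big\lfloor\sum_{j\ne i}h^{[m]}_{ij}X_j^{[m]}\Big\rfloor\Big)_m,\qquad c_i=\sum_m\big(\alpha_{ii}^{[m]}-\beta_i^{[m]}\big).$$
Let $U=(U_j)_j$ and $G=(G_j)_j$. The triples $(X_j,U_j,G_j)$ are independent across users, and $H(T_i\mid U)\doteq0$.

By TIN optimality, $U_i$ determines Receiver $i$'s output on sub-channel $m$ up to $\alpha_{ii}^{[m]}-\beta_i^{[m]}$ levels. Hence $H(Y_i^{\mathsf A}\mid U_i)\lesssim c_i$. Fano's inequality and (9) give, with $\epsilon_n\to0$,
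$$\begin{aligned}
R_i/\lambda-\epsilon_n&\lesssim H(Y_i^{\mathsf A},Y_i)-H(T_i,S_i^{\langle0\rangle})\\
&\lesssim H(U_i)+c_i+H(Y_i\mid U_i)-H(S_i^{\langle0\rangle})-H(T_i\mid S_i^{\langle0\rangle})\\
&=\Theta_i+\Omega_i,
\end{aligned}$$
where
$$\begin{aligned}
\Theta_i&=c_i+H(U_i\mid G_i)-H(T_i\mid G),\\
\Omega_i&=I(U_i;G_i)+\big[H(T_i\mid G)-H(T_i\mid S_i^{\langle0\rangle})\big]+\big[H(Y_i\mid U_i)-H(S_i^{\langle0\rangle})\big].
\end{aligned}$$

**Step 1: The terms $\Theta_i$ are achievable on $\mathsf A$ alone.** Use $G$ as a time-sharing variable, and send
$$\tilde X_j^{[m]}=z^{\beta_j^{[m]}}\big(U_j^{[m]}+\Xi_j^{[m]}\big).$$
Here $U_j^{[m]}$ is the $m$-th component of $U_j$. The $\Xi_j^{[m]}$ are independent and uniform, on $[0,1)^n$ or on $z\mathbb F_2[[z]]^n$ according to the model. Given $G$, these inputs are independent across users. In the Gaussian model, a constant rescaling restores the power constraint.

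The new interference differs from the old only at or below the noise floor, so its entropy given $G$ is $\doteq H(T_i\mid G)$. The entropy of the new output, even given $G$ and all other users' inputs, is $\gtrsim H(U_i\mid G_i)+c_i$. In the deterministic model this counts the uniform bits appended to $U_i$. In the Gaussian model it holds because $H(\lfloor X\rfloor)$ is at least the differential entropy of $X$.

By (9), random coding over blocks with single-user decoding achieves normalized rates $\gtrsim\Theta_i$. Therefore
$$\sum_i\mu_i\Theta_i\lesssim\mathcal C_\mu(\mathsf A)/\lambda.\tag{10}$$

**Step 2: Bounding $\Omega_i$ by profiles.** Define profiles by $x_j=\phi_{X_j}$ and $q_j=\phi_{X_j|U_j}$ on $(0,\infty)$. The omitted integrals over $(-\infty,0]$ are $\doteq0$ by the power constraint. Let $s_i(u)=\phi_{S_i}(-u)$. Lemma 2(b),(c) give
$$s_i(u)\ge\hat x_i(u),\qquad \phi_{S_i|U}(-u)\ge\hat q_i(u).\tag{11}$$

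By Lemma 2(a), the first term of $\Omega_i$ is
$$I(U_i;G_i)\doteq\int_0^{a_i}(x_i-q_i).\tag{12}$$

For the second term, let $E_i=S_i^{\langle-b_i\rangle}$ be the interference above height $b_i$. Since $a_j+b_i\ge\alpha_{ij}$ for $j\neq i$, we have $H(E_i\mid G)\doteq0$. Also $H(E_i\mid S_i^{\langle0\rangle})\doteq0$. Using $H(T_i\mid U)\doteq0$, then Lemma 2(a) and (11),
$$\begin{aligned}
H(T_i\mid G)-H(T_i\mid S_i^{\langle0\rangle})&\lesssim I(T_i;S_i^{\langle0\rangle}\mid E_i)\\
&\lesssim I(U;S_i^{\langle0\rangle}\mid E_i)\lesssim\int_0^{b_i}(s_i-\hat q_i).
\end{aligned}\tag{13}$$

For the third term, fix $t\in[0,\alpha_{ii}]$ and let $\tau=\alpha_{ii}-t$. The pair $(X_i^{\langle t\rangle},S_i^{\langle-\tau\rangle})$ determines the output on $\mathsf B$ up to $\tau$ levels. Hence $H(Y_i\mid U_i)\lesssim\int_0^tq_i+\int_\tau^\infty s_i+\tau$, and
$$H(Y_i\mid U_i)-H(S_i^{\langle0\rangle})\lesssim\int_0^tq_i+\int_0^\tau(1-s_i).\tag{14}$$

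**Step 3: Modifying the profiles at depth $a_j$.** Define
$$p_j=q_j1_{(a_j,\infty)},\qquad v_j=x_j1_{(0,a_j]}+1_{(a_j,\infty)}.$$
For $u>b_i$ we have $\alpha_{ij}-u<a_j$ for all $j\ne i$. At those heights, $\hat p_i(u)=0$ and $\hat v_i(u)=\hat x_i(u)\le s_i(u)$. It follows that
$$\int_0^tq_i\le\int_0^tp_i+\int_0^{a_i}q_i,\qquad \int_0^\tau(1-s_i)\le\int_0^\tau(1-\hat v_i)+\int_0^{b_i}(1-s_i),$$
$$\int_0^{b_i}\hat q_i\ge\int_0^\infty\hat p_i,\qquad \int_0^{a_i}x_i\le a_i-\int_0^{\beta_i}(1-v_i).$$
Add (12)–(14) and apply these four inequalities. The integrals of $q_i$ and $s_i$ cancel. Choosing $t$ to be the minimizer in (2), we obtain
$$\Omega_i\lesssim a_i+b_i+\rho_i(p,v).$$

Thus $\sum_i\mu_i\Omega_i\lesssim w_\mu+\Lambda_\mu=\Gamma_\mu$. Combine this with (10), let $n\to\infty$, and in the Gaussian model let $P\to\infty$. This proves (4). ∎

### 5.4 Proof of Corollary 1

For a profile $p$, put $a_j(p)=\int_0^{\beta_j}(1-p_j)$ and $b_i(p)=\int_0^\infty\hat p_i$. These are feasible in (1), because for $j\neq i$,
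$$b_i(p)\ge\int_0^{\alpha_{ij}}p_j\ge\alpha_{ij}-a_j(p).$$
For a TIN optimal sub-channel, choose $t=\beta_i$ in (2). Since $\hat v_i$ vanishes above $\delta_i\le\alpha_{ii}-\beta_i$,
$$\rho_i(p,v)\le\alpha_{ii}-a_i(p)-b_i(p)-a_i(v)-b_i(v).$$
Hence $\Lambda_\mu\le\sum_i\mu_i\alpha_{ii}-2w_\mu$, and $\Gamma_\mu\le\sum_i\mu_i\alpha_{ii}-w_\mu$. Applying (4) once for each sub-channel, starting from the empty network, proves the upper bound in (5).

Conversely, take a minimizer $(a,b)$ of (1) on each sub-channel, and let Transmitter $j$ back off by $a_j$ levels. TIN then gives user $i$ at least $\alpha_{ii}-a_i-b_i$ on that sub-channel. ∎

### 5.5 Proof of Equality in Theorem 1

By Corollary 1, it suffices to achieve
$$\sum_i\mu_i\alpha_{ii}^\sharp+\Lambda_\mu(\alpha)\tag{15}$$
on $\mathsf B^\sharp\times\mathsf B$, and to use separate TIN on the remaining sub-channels.

Let $V_j,F_j,\Xi_j$ be mutually independent, with $\Xi_j$ uniform as in Step 1. In the Gaussian model, $V_j$ and $F_j$ will have amplitude at most 1, so a constant rescaling meets the power constraint. Send
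$$V_j+z^{\beta_j}\Xi_j\ \text{ on }\mathsf B^\sharp,\qquad V_j+F_j\ \text{ on }\mathsf B.$$
Write $S_i(V)=\sum_{j\ne i}h_{ij}V_j$, and define $S_i(F)$ similarly. The two sub-channels have identical cross links, and $z^{\beta_j}\Xi_j$ causes no interference above the noise floor. So the joint entropy of the interference at Receiver $i$ is $\lesssim H(\lfloor S_i(V)\rfloor)+H(\lfloor S_i(F)\rfloor)$.

Since the twin is TIN optimal, $H(V_i^{\langle\beta_i\rangle}\mid Y_i^\sharp)\doteq0$. The chain rule and further conditioning give
$$\begin{aligned}
H(Y_i^\sharp,Y_i)&\gtrsim H(V_i^{\langle\beta_i\rangle})+H\big(Y_i\mid V_i,(F_j)_{j\ne i}\big)+H(Y_i^\sharp\mid V,F)\\
&\gtrsim H(V_i^{\langle\beta_i\rangle})+H(\lfloor h_{ii}F_i+S_i(V)\rfloor)+\alpha_{ii}^\sharp-\beta_i.
\end{aligned}$$
By (9), we can therefore achieve rates with
$$\begin{aligned}
R_i/\lambda\gtrsim{}&\alpha_{ii}^\sharp-\beta_i+H(V_i^{\langle\beta_i\rangle})+H(\lfloor h_{ii}F_i+S_i(V)\rfloor)\\
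&-H(\lfloor S_i(V)\rfloor)-H(\lfloor S_i(F)\rfloor).
\end{aligned}\tag{16}$$

For step profiles $p,v$, we will construct $F,V$ that satisfy the following bounds up to errors that can be made arbitrarily small:
$$H(\lfloor S_i(F)\rfloor)\le\int_0^\infty\hat p_i,\qquad H(\lfloor S_i(V)\rfloor)\le\int_0^\infty\hat v_i,\tag{17}$$
$$H(V_i^{\langle\beta_i\rangle})\ge\int_0^{\beta_i}v_i,\tag{18}$$
$$H(\lfloor h_{ii}F_i+S_i(V)\rfloor)\ge\min_{0\le u\le\alpha_{ii}}\left[u+\int_0^{\alpha_{ii}-u}p_i+\int_u^\infty\hat v_i\right].\tag{19}$$
Substituting them into (16) gives $\alpha_{ii}^\sharp+\rho_i(p,v)$, as required.

The construction uses random multipliers known to all nodes. Bound (17) will hold for every choice of multipliers, and (18), (19) will hold on average. Some fixed choice therefore achieves the required weighted sum.

#### 5.5.1 ADT Deterministic Model

Take optimal step profiles from Lemma 1, set to zero below the largest relevant depth. Let $p_j[d]$ be the value of $p_j$ on $(d-1,d]$, and let $\hat p_i[u]=\max_{j\ne i}p_j[\alpha_{ij}+1-u]$. Use the same notation for $v$.

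Let the block length be $L$. Draw multipliers $\theta_1,\dots,\theta_L,\theta'_1,\dots,\theta'_L$ independently and uniformly from $\mathbb F_2[[z]]^L$, the same ones for all transmitters. With independent digits $f_{jdk},f'_{jdk}$ uniform on $\mathcal X=\mathbb F_2$, set
$$F_j=\sum_{d\geq1}\ \sum_{1\le k\le Lp_j[d]}\theta_kf_{jdk}z^d,\qquad V_j=\sum_{d\geq1}\ \sum_{1\le k\le Lv_j[d]}\theta'_kf'_{jdk}z^d.\tag{20}$$

A digit at depth $d$ reaches Receiver $i$ at height $u=\alpha_{ij}+1-d$, with the factor $z^{1-u}$. Digits with the same height and multiplier enter $S_i(F)$ only through their sum. There are at most $L\hat p_i[u]$ such sums at height $u$, and heights $u\le0$ are deleted. The same applies to $V$. This proves (17).

For the lower bounds, consider a signal
$$J=\sum_{u\ge1}\ \sum_{\theta\in\mathcal I_u}\theta\,e_{u,\theta}\,z^{1-u}+J_0.$$
Here $\mathcal I_u$ is a prescribed collection of $\nu_u$ of the $2L$ multipliers, the digits $e_{u,\theta}$ are independent and uniform, and $J_0$ does not depend on these digits. The number of occupied heights is bounded independently of $L$. We claim that, as $L\to\infty$,
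$$\mathbb E_\theta H(\lfloor J\rfloor)\ge\min_{u\ge0}\Big[u+\frac1L\sum_{u'>u}\nu_{u'}\Big]-o(1).\tag{21}$$

Draw the digits twice independently, obtaining $J$ and $J'$. Let $u$ be the greatest height at which the draws differ, with $u=0$ if they agree everywhere. A given value of $u$ has probability at most $|\mathcal X|^{-\sum_{u'>u}\nu_{u'}}$.

If $u\ge1$, pick a multiplier $\theta$ whose digit differs at height $u$. Its coefficient $\Delta$ in $J-J'$ is $z^{1-u}$ times an invertible power series. So $\theta\Delta$ is uniform on $z^{1-u}\mathbb F_2[[z]]^L$. Conditionally on the digits and on the other multipliers, the event $\lfloor J\rfloor=\lfloor J'\rfloor$ then has probability at most $2^{-Lu}$.

Summing over $u$ bounds the average collision probability. Entropy is at least minus the logarithm of the collision probability, so Jensen's inequality gives (21).

To obtain (18), apply (21) to $h_{li}V_i$, where $l\neq i$ satisfies $\alpha_{li}=\beta_i$, after conditioning on the digits at heights $u\le0$. Here $\nu_u\le L$, so the minimum is at $u=0$.

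To obtain (19), keep the digits of $F_i$ that arrive at positive heights. For each height $u\geq1$, also keep the digits at that height of one $V_j$, $j\ne i$, that attains $\hat v_i[u]$. Condition on all other digits. Then (21) applies with
$$\nu_u=Lp_i[\alpha_{ii}+1-u]+L\hat v_i[u]-O(1).$$
For $u\ge\alpha_{ii}$ the expression being minimized is nondecreasing, so we may restrict to $u\le\alpha_{ii}$. This is (19). Letting $L\to\infty$ achieves (15).

#### 5.5.2 Gaussian Setting

We use (20) again, with a digit alphabet that is almost preserved by the channel coefficients.

Fix $\epsilon>0$, and choose $r_0$ with $(1+\epsilon)^{r_0+1}>(r_0+2)^{K^2}$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large integers $N$ such that each $N\alpha_{ij}$ is within $1/(4r_0+4)$ of an integer $n_{ij}$. Fix such an $N$, put $Q=P^{1/(2N)}$, and write
$$h_{ij}=\gamma_{ij}Q^{n_{ij}},\qquad \gamma_{ij}=g_{ij}Q^{N\alpha_{ij}-n_{ij}}.$$

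Regard the $\gamma_{ij}$ as functions of $Q$. Let $\mathcal R_r$ be the group of integer combinations of their monomials of degree at most $r$. It is free abelian, of rank $\kappa_r$ with $1\le\kappa_r\le(r+1)^{K^2}$. By the choice of $r_0$, some $r\le r_0$ has $\kappa_{r+1}\le(1+\epsilon)\kappa_r$.

Let $\mathcal X$ consist of the combinations of a basis of this $\mathcal R_r$ with coefficients in $\{0,\dots,\ell-1\}$, so that $|\mathcal X|=\ell^{\kappa_r}$. The sumset $\sum_{j\ne i}\gamma_{ij}\mathcal X$ lies in a box of side $O(\ell)$ in $\mathcal R_{r+1}$. For a sufficiently large fixed $\ell$,
$$\Big|\sum_{j\ne i}\gamma_{ij}\mathcal X\Big|\le|\mathcal X|^{1+2\epsilon}\quad\text{for all }i.\tag{22}$$

Each nonzero element of $\mathcal R_{r+1}$ is asymptotic to $cQ^e$ for some $c\ne0$ and $|e|\le1/4$. Only finitely many elements occur as digits, received digits, their sums in (22), or their differences. For all large $Q$, every nonzero one of them has modulus in $[Q^{-1/3},Q^{1/3}]$.

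Take optimal step profiles for the integer matrix $(n_{ij})$. Use (20) with block length 1, with $z$ replaced by $1/Q$, and with $L=\lfloor\log Q/\log|\mathcal X|\rfloor$. The digits are uniform on $\mathcal X$, and the multipliers are uniform on $[1,2]$. The signals $F_j,V_j$, and all received contributions from heights $u\le0$, have amplitude $O(LQ^{-2/3})=o(1)$.

Now repeat Section 5.5.1 for $(n_{ij})$, measuring entropy in units of $\log_2Q=\lambda/N$ bits. There are two changes.

First, by (22), and since $0\in\mathcal X$, the bounds (17) hold with an extra factor $1+2\epsilon$ and an error $o(1)$.

Second, a received digit is now uniform on a set $\gamma_{ij}\mathcal X$ of size $|\mathcal X|$. In the collision argument,
$$|\Delta|\ge Q^{u-1}\big(Q^{-1/3}-2Q^{-2/3}\big)\ge\tfrac12Q^{u-4/3}.$$
A collision requires $|J-J'|<1$, which has conditional probability at most $2/|\Delta|\le4Q^{4/3-u}$. Since $|\mathcal X|^L=Q^{1-o(1)}$, the bound (21) holds with an additional loss of $4/3$ units. The same is then true of (18) and (19). For (18), note that $\alpha_{li}=\beta_i$ implies $n_{li}=\max_{k\ne i}n_{ki}$ and $|n_{li}-N\beta_i|\le1/4$.

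Substitute into (16) and divide these units by $N$. By homogeneity,
$$\liminf_{P\to\infty}\frac{\mathcal C_\mu(\mathsf B^\sharp\times\mathsf B)}{\lambda}\ge\sum_i\mu_i\alpha_{ii}^\sharp+\Lambda_\mu\big((n_{ij}/N)\big)-O(\epsilon+1/N),$$
where the implied constant depends only on $\alpha$ and $\mu$. Let $N\to\infty$, using the continuity in Lemma 1, and then let $\epsilon\to0$. This achieves (15) and completes the proof of Theorem 1. ∎

## 6 Discussions

We have determined the most that a single arbitrary sub-channel can add to a TIN optimal parallel interference network, and shown that one twin is enough to realize it. The Gaussian GDoF answer coincides with the deterministic one for all nonzero coefficients. This extends the observation of [2] that the ADT model is reliable in the TIN regime: in the presence of a twin, it remains reliable when one sub-channel lies anywhere outside that regime.

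Theorem 1 cannot be extended to several arbitrary sub-channels by adding their marginal values. Consider the deterministic model with $K=3$, and let the only nonzero cross strengths be $\alpha_{31}=\alpha_{32}=1$. Let $\mathsf B_1$ and $\mathsf B_2$ have direct strengths $(1,0,0)$ and $(0,1,0)$. Each has marginal value 1 by Theorem 2. Two twins with direct strengths $(1,1,1)$ have total sum-capacity 4.

For $j,m\in\{1,2\}$, let Transmitter $j$ send a bit $x_{jm}$ on twin $m$, and $x_{jm}\oplus f_j$ on $\mathsf B_m$. Let Transmitter 3 send one bit on the first twin. Receivers 1 and 2 recover three bits each, and Receiver 3 recovers its bit by adding its four outputs. The sum-rate is $7>4+1+1$. The joint marginal value of several arbitrary sub-channels is not settled here.
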